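\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\tmix}{\tau_{mix}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\hG}{\widehat{G}}

\title{Broadcast Within a Logarithmic Factor of Optimal}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A source in an $n$-node CONGEST network holds polynomially many messages of
$\Theta(\log n)$ bits, and each node has to learn all of them. Let $\OPT$ be the
number of rounds used by the best deterministic algorithm that knows the network
and may use network coding. Paramonov and Wattenhofer solved the problem in
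$O(\log^3 n\cdot\tmix\cdot\OPT)$ rounds, where $\tmix$ is the mixing time. Emdin,
Guerraoui and Paramonov recently improved this to $O(\log^3 n\cdot\OPT)$.

We give a randomized algorithm that needs no knowledge of the topology and, on every
connected graph, finishes in $O(\log n\cdot\OPT)$ rounds with high probability. This
matches the bound previously obtained for centralized routing. Our main tool is a
deterministic process in which nodes forward colored tokens in proportion to credits
on their edges, and tokens of different colors cancel in pairs. All nodes use it at
once to search for short paths, and its convergence time is paid only once.

We also obtain a tree packing. Given $r$ and $h$ such that every node has $r$
edge-disjoint paths of length at most $h$ to the source, we compute in $O(h\log n)$
rounds, with high probability, $r$ spanning trees of diameter $O(h\log n)$ that use
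each edge $O(\log n)$ times.
\end{abstract}

\section{Introduction}

In the CONGEST model \cite{peleg}, two things slow an algorithm down: information
travels one hop per round, and a link carries few bits at a time. Broadcasting a long
list of messages is among the simplest tasks in which both matter. A shortest-path
tree minimizes the distance traveled, but pushes the whole list through each of its
edges. Using many routes relieves the edges, but the routes may be long, and the nodes
first have to find them.

This paper is about the cost of finding them. When the network is known in advance,
one can route the messages within a factor $O(\log n)$ of the optimal time
\cite{egp-completion}. When it is not, the best published factor is $O(\log^3 n)$
\cite{egp-universal}. We show that the factor $O(\log n)$ can be reached on every
unknown network, with the time spent on finding the routes included.

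\subsection{Model and Problem}

The network is a connected simple undirected graph $G=(V,E)$ with $n\ge2$ nodes and $m$
edges. Nodes have distinct $O(\log n)$-bit identifiers and private random bits, and at
the start they know only their incident edges. In each synchronous round, an edge
carries up to $B$ bits in each direction, where $B=\Theta(\log n)$ and
$B\ge\lceil\log n\rceil$. Local computation is free.

\begin{definition}[Multi-message broadcast]
A source $s\in V$ holds a list of $k$ messages of $B$ bits each, where
$1\le k\le\poly(n)$. Every node must output the list.
\end{definition}

As in \cite{egp-universal}, $\OPT$ is the least number of rounds in which a
deterministic algorithm designed for $G$, $s$ and $k$ solves the problem for all
contents of the messages. That algorithm may transmit arbitrary functions of the
messages. Pipelining along a BFS tree gives $\OPT=O(D+k)$, where $D$ is the diameter,
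but $\OPT$ is often far smaller. An algorithm that stays within a polylogarithmic
factor of $\OPT$ on all graphs is called \emph{universally optimal}.

\subsection{Preliminaries and Notation}

We write $\log$ for the binary logarithm and $\ln$ for the natural one. With high
probability (w.h.p.) means with probability at least $1-n^{-a}$, for any constant $a$
fixed in advance. If $Z$ is a sum of independent indicators and has mean $\mu$, then
\begin{equation}\label{eq:tails}
\Pr[Z\le\mu/2]\le e^{-\mu/8},\qquad
\Pr[Z\ge t]\le2^{-t}\ \text{ for }t\ge6\mu,\qquad
\Pr[Z\ge2]\le\mu^2/2.
\end{equation}
The first two inequalities are Chernoff bounds \cite{mu}. The third is a union bound
over pairs of indicators.

A \emph{tree packing} is a list of spanning trees. Its \emph{size} is the length of the
list, its \emph{diameter} is the largest diameter of a tree in it, and its
\emph{weight} is the largest number of its trees that contain one edge.

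We call $G$ \emph{$(r,h)$-linked} if every node $v\ne s$ has $r$ edge-disjoint paths to
$s$, each of length at most $h$. Paths of different nodes may overlap. Apart from
\eqref{eq:tails}, the following is the only outside result that our proofs use.

\begin{lemma}[{Emdin, Guerraoui and Paramonov \cite[Theorem 1 and Lemma 8]{egp-completion}}]
\label{lem:egp}
Suppose that a deterministic algorithm designed for $G$, $s$ and $k$, which sends
exactly $B$ bits over every edge in each direction in every round, completes the
broadcast within $T$ rounds for all inputs. Then $G$ is $(\lceil k/T\rceil,T)$-linked.
\end{lemma}

A round in which nodes may send shorter strings or stay silent can be encoded in two
rounds of exactly $B$ bits. Therefore
\begin{equation}\label{eq:linked}
G\text{ is }(\lceil k/h\rceil,h)\text{-linked for every integer }h\ge2\,\OPT.
\end{equation}

\subsection{Our Contribution}

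Our main result improves the bound $O(\log^3n\cdot\tmix\cdot\OPT)$ of Paramonov and
Wattenhofer \cite{pw}, where $\tmix$ is the mixing time of $G$, and the bound
$O(\log^3n\cdot\OPT)$ of Emdin, Guerraoui and Paramonov \cite{egp-universal}.

\begin{theorem}\label{thm:main}
There is a randomized CONGEST algorithm that, on every connected graph and for every
$k\le\poly(n)$, always solves multi-message broadcast, and does so in
$O(\log n\cdot\OPT)$ rounds w.h.p. It needs no knowledge of the topology or of $\OPT$.
\end{theorem}

The algorithm uses no coding. It cuts the messages into shorter pieces and forwards
copies of the pieces. Its round complexity is that of the centralized routing scheme
of \cite{egp-completion}, which is given the whole graph and keeps the messages intact.

The same construction yields a tree packing.

\begin{theorem}\label{thm:packing}
Let $G$ be $(r,h)$-linked, where the integers $1\le r,h\le n$ are known to the nodes.
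There is a randomized CONGEST algorithm that runs for $O(h\log n)$ rounds and w.h.p.\
computes a tree packing of size $r$, diameter $O(h\log n)$ and weight $O(\log n)$. The
trees are rooted at $s$, and every other node learns its parent in each of them.
\end{theorem}

Size, diameter and weight are those of the centralized algorithm of Chuzhoy, Parter and
Tan \cite[Theorem 1.4]{cpt}, who asked for a distributed analogue. The distributed
packing of \cite{egp-universal} has weight $O(\log^2n)$.

\section{Related Work}

\paragraph*{Previous Work.}
Ghaffari \cite{ghaffari} raised the question of universally optimal broadcast. He
computed a nearly optimal tree packing, but in $\tilde O(D+k)$ rounds, where $\tilde O$
hides polylogarithmic factors. Chandra et al.\ \cite{chandra} partition the edges at
random and broadcast in $O((n/\delta+k/\lambda)\log n)$ rounds, where $\delta$ is the
minimum degree and $\lambda$ the edge connectivity. This is $O(\log n\cdot\OPT)$ when
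$k=\Omega(n)$. Paramonov and Wattenhofer \cite{pw} handle all $k$ by embedding a random
graph into the network and packing trees in it with branching random walks. Their
overhead is polylogarithmic on expanders.

The closest work is that of Emdin, Guerraoui and Paramonov \cite{egp-universal}, whose
algorithm is universally optimal on all graphs. It shrinks the node set down to $\{s\}$
in $O(\log n)$ levels. At each level the remaining nodes flip coins, and a node leaves
if it finds many short paths to nodes that stay. The paths are sampled by random walks
from a fractional solution, which is computed by mirror-prox with Sherman's regularizer
\cite{sherman} in $O(\log^2n\cdot\OPT)$ rounds per level. The messages then pass
through the levels in reverse order.

We keep this outline, including the coins, the sampling of paths and the doubling
search for $\OPT$. What is new is the process that replaces the optimization, its
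analysis across all levels at once, and a sampling step that loses only a constant
factor in bandwidth.

\paragraph*{Routing.}
Awerbuch and Leighton \cite{al} showed that flows can be computed by injecting at the
sources at a steady rate, moving flow by a local rule, and bounding what fails to
arrive. Our process is of this general kind. Haeupler, Hershkowitz and Saranurak
\cite{hhs} compute flows along paths of length at most $h$ in $\tilde O(\poly(h))$
CONGEST rounds. Dividing a link into several narrow channels, as we do when sending the
messages, is familiar from wormhole routing \cite{cms}.

\paragraph*{Network Information Flow.}
With coding, a source can serve all receivers at any rate at which it can serve each of
them alone \cite{acly}. Applying this to the time-expanded network, Emdin, Guerraoui
and Paramonov \cite{egp-completion} characterize the optimal broadcast time by minimum
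cuts. They also show that centralized routing loses at most a factor $O(\log n)$.

\paragraph*{Tree Packing.}
Chuzhoy, Parter and Tan \cite{cpt} pack $r$ trees of diameter $O(h\log n)$ with weight
$O(\log n)$ whenever all pairs of nodes are joined by $r$ edge-disjoint paths of length
at most $h$. Building shallow trees by repeatedly shrinking a set of representatives
goes back to Marathe et al.\ \cite{marathe}. Hershkowitz and Huang \cite{hh} give a
version based on random sampling.

\paragraph*{Proportional Dynamics in Networks.}
Splitting a resource in proportion to adaptive edge weights is the basis of
proportional response in markets \cite{wz} and of models of ant trails \cite{ants}.
Br\^anzei, Mehta and Nisan \cite{bmn} analyze such a dynamic through a product of bids
along a cycle. Our potential, the product of credits along a path, is in the same
spirit. Canceling tokens of different colors in pairs is the rule of the Boyer--Moore
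majority algorithm \cite{bm}.

\section{Algorithm Overview}

Section~\ref{sec:hierarchy} defines the structure along which we broadcast.
Section~\ref{sec:process} introduces the token process, and
Section~\ref{sec:description} uses it to build the structure. Throughout, the nodes know
$n$ and two positive integers $r,h\le\poly(n)$. The proof of Theorem~\ref{thm:main}
removes this assumption. We set
\[
W=2^{30}h,\qquad b=\lceil\log W\rceil,\qquad R=\lceil c\log n\rceil,\qquad
Q=200n^2,\qquad \sigma=\frac{rQ}{2},\qquad p=\frac{32b}{WQ}.
\]
The constant $c\ge10$ controls the failure probability. We have not tried to optimize
constants. Note that $R\ge\log Q$, that $p\le1$, and that $b$ is both $O(h)$ and
$O(\log n)$.

\subsection{A Hierarchy of Routes}\label{sec:hierarchy}

\begin{definition}\label{def:hierarchy}
A \emph{hierarchy} consists of sets $V=X_0\supseteq X_1\supseteq\dots\supseteq X_R\ni s$
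and, for each \emph{level} $i\in\{1,\dots,R\}$, a multiset of simple paths of $G$ called
\emph{routes}, with the following properties.
\begin{itemize}
\item Each route of level $i$ leads from a node of $X_{i-1}\setminus X_i$ to a node of
$X_i$ and has length at most $2W$. Exactly $rb$ of them start at each node of
$X_{i-1}\setminus X_i$.
\item Each edge lies on at most $384b$ routes of level $i$.
\item Each route has a unique name. Every node on it knows the name, the level, and its
own predecessor and successor on the route.
\end{itemize}
The hierarchy is \emph{complete} if $X_R=\{s\}$.
\end{definition}

The number of routes per node and the number of routes per edge both carry the factor
$b$. A route will get a $\Theta(1/b)$ share of the bandwidth of its edges, so the two
factors cancel.

\begin{theorem}\label{thm:hierarchy}
The algorithm of Section~\ref{sec:description} always computes a hierarchy in
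$O(h\log n)$ rounds. If $G$ is $(r,h)$-linked, the hierarchy is complete with
probability at least $1-n(4/5)^{R/2}$.
\end{theorem}

\subsection{The Token Process}\label{sec:process}

Let $\hG$ be the bipartite graph obtained from $G$ by placing a new node, a
\emph{midpoint}, on every edge. Each midpoint is simulated by the endpoint with the
smaller identifier, so a round of $\hG$ costs one round of $G$. The graph $\hG$ has $2m$
edges. We view each of them as two opposite \emph{arcs}.

The process runs on $\hG$ for $R$ \emph{phases} of $2W$ \emph{steps} each. The nodes of
$V$ act in the odd steps of a phase, and the midpoints act in the even steps. In phase
$i$, the nodes of a set $X_{i-1}\subseteq V$ that contains $s$ are \emph{active}.

Every token has a \emph{color}, which is the node that created it. For each color
$x\in V\setminus\{s\}$ and each arc $(u,v)$, node $u$ keeps an integer \emph{credit}
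$w^x_{uv}$. All credits equal $1$ before the first phase, and only those different from
$1$ need to be stored. When a node $v$ acts, it does the following.

\begin{enumerate}
\item[(a)] \textbf{Collect.} It takes the tokens sent to it in the preceding step of
the phase, if any. If $v$ is active and $v\ne s$, it also creates $\sigma$ tokens of
color $v$. The source creates one token of color $s$ for each token it has received.
Received and created tokens both count as \emph{collected}.

\item[(b)] \textbf{Pair.} The source pairs each received token with a created one. Any
other node repeatedly pairs two tokens of different colors, by any fixed rule, for as
long as it can. Paired tokens leave the process.

\item[(c)] \textbf{Forward.} If no token remains, $v$ does nothing more. Otherwise
$q\ge1$ tokens remain, all of one color $x$. Put
\[
d=\sum_z w^x_{vz},\qquad \gamma=\max\{1,q/d\},
\]
where $z$ ranges over the neighbors of $v$. Using the old credits on all right-hand
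sides, $v$
\begin{itemize}
\item \emph{sends} $\min\{Q,\lfloor q\,w^x_{vz}/d\rfloor\}$ tokens over each outgoing
arc $(v,z)$;
\item \emph{raises} each outgoing arc:
$w^x_{vz}\leftarrow\min\{Q,\lceil\gamma\,w^x_{vz}\rceil\}$;
\item \emph{charges} each incoming arc:
$w^x_{uv}\leftarrow w^x_{uv}-\lfloor(1-1/\gamma)f_{uv}\rfloor$, where $f_{uv}$ is the
number of tokens of color $x$ that it has just received from $u$.
\end{itemize}
Remaining tokens that are not sent are \emph{lost}.
\end{enumerate}

At the end of a phase, the tokens sent in its last step are lost as well, and every
credit $w$ is replaced by $\lceil w/2\rceil$. The credits are then carried over to the
next phase.

A step takes $O(1)$ rounds. Indeed, an acting node tells each neighbor one color, one
token count and one charge, and the last two are integers between $0$ and $Q$.

The idea behind (c) is as follows. A node with more tokens than outgoing credit
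multiplies that credit by $\gamma$, and takes the difference from the arcs that brought
the tokens. Apart from rounding and the cap $Q$, a forwarding of color $x$ at a node
other than $x$ neither increases the \emph{sum} of all credits nor decreases the
\emph{product} of the credits along a path through that node. Only $x$ adds credit, and
whenever it does, the product grows along every path from $x$ to $s$. These products are
bounded, so little credit is ever added. We will see that few tokens are lost as a
result.

\subsection{Algorithm Description}\label{sec:description}

Initially $X_0=V$. Phase $i=1,\dots,R$ consists of four stages, all run on $\hG$.

\begin{enumerate}
\item \textbf{Moving Tokens.} Run phase $i$ of the token process with active set
$X_{i-1}$. Every node records what it collects and pairs in each step.

\item \textbf{Tracing Pairs.} Each pair formed in Stage 1 is \emph{selected}
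independently with probability $p$. A selected pair gets a name consisting of the
phase, the step and the node at which it was formed, and a serial number. If it was
formed at node $v$ in step $t$, it launches two \emph{probes} at position $(v,t)$, one
for each of its colors. A probe carries its color and the name of its pair.

The steps are now replayed in the order $t=2W,\dots,1$. A probe of color $x$ at $(v,t)$
picks one of the tokens of color $x$ that $v$ collected in step $t$, uniformly and
independently of all other choices. If $v$ created that token in step $t$, then $v=x$
and the probe \emph{stops}. Otherwise the token came from a neighbor $u$, and the probe
crosses the edge $\{u,v\}$ to position $(u,t-1)$. If three or more probes try to cross
one edge in the same step, all of them are discarded instead.

Afterwards, both ends of an edge know the names that crossed it. The edge is
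\emph{open} if there are at most $384b$ distinct such names. The \emph{circuit} of a
selected pair is the set of open edges crossed by its probes.

\item \textbf{Signaling.} The source takes heads, and every other active node flips a
fair coin. A node with heads starts a signal in the circuit of every pair that has a
probe stopped at that node. Each signal is flooded through its circuit for $4W$ steps.
Every node that it reaches, other than its origin, keeps a pointer to one neighbor from
which it first arrived. In one step of this flooding, an open edge carries one bit per
name in each direction, in the sorted order of the names.

\item \textbf{Retiring.} An active node $x$ with tails counts the pairs that have a
probe stopped at $x$ and whose signal reached $x$. If there are at least $rb$, then $x$
\emph{retires}. It chooses $rb$ of these pairs and, for each, sends a confirmation bit
along the pointers. This takes $4W$ further steps. The confirmed paths become the routes
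of $x$ and inherit the names of their pairs. The active nodes that do not retire form
$X_i$.
\end{enumerate}

\section{Proof}

\subsection{Proof Outline}

An active node $x\ne s$ creates $\sigma W$ tokens in a phase, and each of them is paired
or lost in that phase. Call the phase \emph{productive} for $x$ if at least $\sigma W/2$
of them are paired.

The proof has three parts. First, a node that stays active throughout has at least $R/2$
productive phases, whatever the other nodes do. We make no claim about any particular
phase, and this is why a phase can be as short as $O(h)$ rounds. Second, a node retires
with constant probability in each of its productive phases, so w.h.p.\ only the source
is left. Third, a complete hierarchy yields a fast broadcast and a tree packing.

We prove the second and third parts first. The first part is the following deterministic
statement, proved in Section~\ref{sec:productive}.

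\begin{lemma}\label{lem:productive}
Suppose that $x\ne s$ has $r$ edge-disjoint paths of length at most $h$ to $s$ in $G$,
and that $x$ is active in all $R$ phases. Then at least $R/2$ phases are productive for
$x$, no matter which other nodes are active in each phase.
\end{lemma}

\subsection{From Paired Tokens to Routes}

\begin{lemma}\label{lem:retire}
Fix the execution up to the end of Stage 1 of a phase, and suppose that the phase is
productive for $x$. Then $x$ retires in this phase with probability at least $1/5$.
\end{lemma}

\begin{proof}
Consider the \emph{ideal} version of Stage 2, in which no probe is discarded. In it,
different pairs are selected and traced independently. We couple the two versions so
that each real probe follows its ideal trajectory until it is discarded.

A probe of color $x$ only visits positions at which some token of color $x$ was
collected, so its choices are well defined. All tokens collected in step $1$ are newly
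created. Hence every ideal probe stops at the node of its color after fewer than $2W$
moves. The two probes of a pair with colors $x$ and $y$ thus trace a walk between $x$
and $y$ with fewer than $4W$ edges, and $y$ is an active node different from $x$.

\emph{Expected loads.} Let $I^y(v,t)$ be the number of tokens of color $y$ that $v$
collects in step $t$. We claim that the expected number of ideal probes of color $y$ at
$(v,t)$ is at most $p\,I^y(v,t)$, and use downward induction on $t$. The expected number
launched at $(v,t)$ is $p$ times the number of tokens of color $y$ paired there. For
$t=2W$ there are no others. If $t<2W$ and $v$ sends $f>0$ tokens of color $y$ to $z$ in
step $t$, then by induction the expected number of such probes that come from $(z,t+1)$
is at most
\begin{equation}\label{eq:load}
p\,I^y(z,t+1)\cdot\frac{f}{I^y(z,t+1)}=pf.
\end{equation}
The tokens of color $y$ that are paired or sent at $(v,t)$ number at most $I^y(v,t)$,
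which proves the claim.

In one step, an edge carries at most $Q$ tokens, all of one color and in one direction.
The two probes of a pair have different colors, so at most one of them crosses a given
edge in a given step. By \eqref{eq:load}, the number of ideal probes that cross a given
edge in a given step is therefore a sum of independent indicators, one per pair, with
mean at most $pQ=32b/W$. Likewise, the number of pairs whose ideal probes ever cross a
given edge is a sum of independent indicators with mean at most $2W\cdot pQ=64b$.

\emph{Clean pairs.} Call a selected pair \emph{clean} if, in the ideal version,
\begin{itemize}
\item whenever one of its probes crosses an edge, at most one other probe crosses that
edge in the same step, and
\item each edge crossed by its probes is crossed by probes of fewer than $384b$ other
pairs.
\end{itemize}
In the real execution, the probes of a clean pair are not discarded, and all edges that
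they cross are open. Condition on a pair being selected and on its two ideal
trajectories. This does not affect the other pairs. By \eqref{eq:tails} and a union
bound over its fewer than $4W$ moves, the pair fails to be clean with probability at
most
\[
4W\left(\frac12\Big(\frac{32b}{W}\Big)^2+2^{-384b}\right)
\le\frac{2048(1+\log W)^2}{W}+\frac{4}{W^{383}}\le\frac1{100},
\]
where the last inequality uses $W\ge2^{30}$.

Let $\mu$ be the expected number of selected pairs that contain a token of color $x$.
Since the phase is productive, $\mu\ge p\sigma W/2=8rb$. By \eqref{eq:tails}, at least
$\mu/2$ such pairs are selected, except with probability $e^{-\mu/8}\le e^{-30}$. The
expected number of them that are selected but not clean is at most $\mu/100$. By
Markov's inequality, this number is at most $\mu/4$, except with probability $1/25$. So
with probability at least $9/10$, there are at least $\mu/4\ge2rb$ clean pairs that
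contain color $x$.

\emph{Coins.} Fix such an outcome of Stage 2, and call the other color of each of these
pairs its \emph{partner}. Match every outcome of the coins with the outcome in which all
active nodes other than $x$ and $s$ get the opposite result. Each partner has heads in
at least one of two matched outcomes. Hence, with probability at least $1/2$, at least
$rb$ of the clean pairs have a partner with heads. Independently, $x$ has tails with
probability $1/2$. If both events occur, the signals of these $rb$ pairs reach $x$
within $4W$ steps, and $x$ retires. Altogether, $x$ retires with probability at least
$9/40\ge1/5$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hierarchy}]
The four stages of a phase have $O(W)$ steps in total. We have seen that a step of
Stage 1 takes $O(1)$ rounds. A node collects $\poly(n)$ tokens per step, so names have
$O(\log n)$ bits, and in a step of Stage 2 an edge carries at most two probes. In a step
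of Stage 3 or 4, an edge carries at most $384b=O(\log n)$ bits in each direction. The
algorithm therefore takes $O(WR)=O(h\log n)$ rounds.

Suppose that $x$ retires in phase $i$, and consider a pair that it chooses. One of the
two probes of this pair stopped at $x$, which has tails. So the signal has a single
origin $y$, the node where the other probe stopped. This node is active and has heads,
so $y\in X_i$. The arrival time of the signal strictly decreases along the pointers.
They therefore form a simple path from $x$ to $y$ in $\hG$ with at most $4W$ edges,
which is the subdivision of a simple path of length at most $2W$ in $G$. A pair yields
at most one route, and the route lies in its circuit. Since circuits contain only open
edges, an edge lies on at most $384b$ routes of level $i$. The confirmation tells the
nodes of a route what Definition~\ref{def:hierarchy} requires. The source always has
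heads and never retires. Thus the output is always a hierarchy.

Now let $G$ be $(r,h)$-linked and fix $x\ne s$. Let $\mathcal E_j$ be the event that $x$
has at least $j$ productive phases and is still active after the $j$-th one, and let
$\mathcal E_0$ be the sure event. Whether a phase is productive is determined at the end
of its Stage 1. So Lemma~\ref{lem:retire} gives
$\Pr[\mathcal E_j]\le\frac45\Pr[\mathcal E_{j-1}]$. By Lemma~\ref{lem:productive},
$x\in X_R$ implies $\mathcal E_{\lceil R/2\rceil}$, which has probability at most
$(4/5)^{R/2}$. A union bound over $x$ finishes the proof.
\end{proof}

\subsection{Tree Packing and Broadcast}

If the routes through an edge took turns, each hop could cost $\Theta(b)$ rounds. We
avoid this delay by letting them share every round.

\begin{lemma}\label{lem:channels}
Fix a level of a hierarchy and an integer $L\ge1$ known to all nodes. In $O(h+Lb/B)$
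rounds, all routes of this level can simultaneously carry one $L$-bit string each from
one end to the other. All nodes of a route learn its string.
\end{lemma}

\begin{proof}
Let $\beta=\lceil B/b\rceil$. Divide time into \emph{slots}, in each of which an edge
carries $\beta$ bits in each direction for every route of the level through it. The two
ends of the edge order these fields by route name, so no headers are needed. A slot
requires at most $384b\beta\le384(B+b)=O(B)$ bits per direction, and hence a fixed
constant number of rounds.

Idle fields contain zeros. The sender prefixes its string with a $1$ and emits $\beta$
bits per slot. Each inner node of the route passes on, in the next slot, what it has
just received. The string arrives within $2W+\lceil(L+1)/\beta\rceil=O(h+Lb/B)$ slots.
\end{proof}

In particular, strings of $O(\log n)$ bits take $O(h+b)=O(h)$ rounds.

\begin{proof}[Proof of Theorem~\ref{thm:packing}]
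Every node is within distance $h$ of $s$, so the nodes learn $n$ and agree on a starting
round in $O(h)$ rounds over a BFS tree. By Theorem~\ref{thm:hierarchy}, they then obtain
a complete hierarchy w.h.p.

Each node $x\ne s$ divides its routes into $r$ groups of size $b$. From the $j$-th group
it picks one route uniformly at random and gives it the \emph{label} $j$. Level by
level, the labels are sent along the routes by Lemma~\ref{lem:channels}. The last node
of every route also sends one bit back, starting in a common slot. The slot in which
this bit arrives tells each node of the route its distance along the route to the last
node. All this takes $O(h\log n)$ rounds.

Fix a label $j$. If $v$ is a node, other than the last, of a route of level $i$ with
label $j$, define the \emph{value} of this route at $v$ as
\[
2W(R-i)+(\text{distance from $v$ to the last node along the route}).
\]
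This is an integer between $1$ and $2WR$. Every $v\ne s$ has at least one such route,
namely the one it picked. Let $\varphi(v)$ be the least value of a route at $v$, and let
the parent of $v$ in the $j$-th tree be its successor $u$ on a route that attains this
value. Put $\varphi(s)=0$.

We check that $\varphi(u)<\varphi(v)$. This is clear if $u=s$, or if $u$ is not the last
node of the route. Otherwise $\varphi(v)=2W(R-i)+1$ and $u\in X_i\setminus\{s\}$, where
$i$ is the level of the route. Then the route with label $j$ picked by $u$ has level at
least $i+1$, so $\varphi(u)\le2W(R-i-1)+2W<\varphi(v)$. The parents therefore define a
spanning tree rooted at $s$, of depth at most $2WR=O(h\log n)$.

The number of trees that contain an edge is at most the number of picked routes through
it. This number is a sum of independent indicators, one per group. The edge lies on at
most $384bR$ routes, each picked with probability $1/b$, so the mean is at most $384R$.
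By \eqref{eq:tails} and a union bound over the edges, the weight is at most
$6\cdot384R=O(\log n)$ w.h.p.
\end{proof}

For the broadcast, we use the routes directly instead of the trees.

\begin{lemma}\label{lem:broadcast}
Given a complete hierarchy and the value of $k$, the nodes can broadcast $k$ messages in
$O((h+k/r)\log n)$ rounds.
\end{lemma}

\begin{proof}
View the list of messages as one string, padded and cut into $rb$ \emph{blocks} of
$\lceil kB/(rb)\rceil$ bits. We process the levels in the order $i=R,\dots,1$, and
maintain that all nodes of $X_i$ know the string when level $i$ begins. This holds for
$X_R=\{s\}$.

At level $i$, each $x\in X_{i-1}\setminus X_i$ sends the number $j$ along its $j$-th
route, for $j=1,\dots,rb$. The last node of the route lies in $X_i$ and replies with the
$j$-th block. After that, all nodes of $X_{i-1}$ know the string. By
Lemma~\ref{lem:channels}, the requests take $O(h)$ rounds and the replies take
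$O(h+k/r)$ rounds. There are $R=O(\log n)$ levels.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The nodes build a BFS tree rooted at $s$. Let $D_s$ be its depth. In $O(D_s)$ rounds
they learn $n$, $k$ and $D_s$, and agree on a starting round. We have $D_s\le\OPT$,
since the state of a node at distance $D_s$ from $s$ cannot depend on the messages
before round $D_s$.

The nodes now try the guesses $h=D_s,2D_s,4D_s,\dots$ in turn. If $h\ge k$, they
pipeline the messages down the BFS tree in $O(D_s+k)=O(h)$ rounds and stop. Otherwise
they set $r=\lceil k/h\rceil$, so that $r,h\le k\le\poly(n)$. They compute a hierarchy
by Theorem~\ref{thm:hierarchy} and test over the BFS tree whether it is complete. If it
is, they broadcast by Lemma~\ref{lem:broadcast} and stop. If it is not, they move to the
next guess. The algorithm always stops, and when it does, every node knows all messages.

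Since $k/r\le h$ and $D_s\le h$, the guess $h$ costs $O(h\log n)$ rounds. The first
guess $h^*\ge2\,\OPT$ in the sequence satisfies $h^*<4\,\OPT$. By \eqref{eq:linked} and
Theorem~\ref{thm:hierarchy}, the algorithm continues beyond $h^*$ with probability at
most $n(4/5)^{R/2}$. This is at most $n^{-a}$ when the constant $c$ is large enough. The
costs of the guesses up to $h^*$ form a geometric series, with sum
$O(h^*\log n)=O(\log n\cdot\OPT)$.
\end{proof}

\begin{remark}
A complete hierarchy also handles $k$ numbered messages that start at arbitrary nodes,
within the bound of Lemma~\ref{lem:broadcast}. Every node writes its messages into their
positions in an otherwise zero string. For $i=1,\dots,R$, each node of
$X_{i-1}\setminus X_i$ sends the number $j$ and the $j$-th block of its string along its
$j$-th route. The recipient merges the block into its own string by bitwise OR. In the
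end $s$ holds all messages and can broadcast them.
\end{remark}

\subsection{Most Tokens Are Paired}\label{sec:productive}

It remains to prove Lemma~\ref{lem:productive}. Fix a node $x$ as in the lemma and any
execution in which $x$ is active in all $R$ phases. In this section, all tokens, credits
and forwardings are those of color $x$, and we omit the superscript. Other colors never
change these credits. Their only effect is that some tokens of color $x$ disappear in
(b). Degrees refer to $\hG$.

\begin{claim}\label{clm:basic}
Every credit is always an integer between $1$ and $Q$. The number of tokens in transit
on an arc never exceeds its credit. A charge with factor $\gamma$ leaves the arc at
least a $1/\gamma$ fraction of its credit.
\end{claim}

\begin{proof}
We use induction over time. Raising and halving keep a credit in $\{1,\dots,Q\}$. Since
$q/d\le\gamma$, the number $f$ of tokens sent over an arc is at most its raised credit
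$w$. The two ends of an arc act in alternate steps, so this credit does not change until
the head of the arc collects the tokens or the phase ends. A charge therefore leaves at
least
\[
w-(1-1/\gamma)f\ \ge\ w-(1-1/\gamma)w\ =\ w/\gamma\ >\ 0 .
\]
The result is an integer, so it is at least $1$.
\end{proof}

When an arc with credit $w$ is raised with factor $\gamma$, we call
$\max\{0,\gamma w-Q\}$ the \emph{overflow} of the raise. We define the following totals
over all $R$ phases:
\begin{itemize}
\item $C_e$ is the total overflow on arc $e$, and $C=\sum_eC_e$;
\item $H$ is the total credit removed by the halvings at the ends of the phases;
\item $\Gamma$ is the sum of $\ln\gamma$ over the forwardings performed by the node $x$
itself.
\end{itemize}
Rounding errors are measured in units of $\rho=mWR$. The degrees of the nodes that act
in one step sum to $2m$, and there are $2WR$ steps. So the sum of $\deg(v)$ over all
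forwardings, where $v$ is the forwarding node, is at most $4\rho$.

We first bound the lost tokens by the credit that is destroyed.

\begin{claim}\label{clm:lost}
At most $C+2H+8\rho$ tokens are lost.
\end{claim}

\begin{proof}
Consider a forwarding at $v$ and an outgoing arc with old credit $w$ and overflow
$\omega$. Since $qw/d\le\gamma w\le Q+\omega$, at least $qw/d-\omega-1$ tokens are sent
over this arc. The terms $qw/d$ sum to $q$ over the outgoing arcs. So the forwarding
loses at most its total overflow plus $\deg(v)$ tokens, and all forwardings together
lose at most $C+4\rho$.

At the end of a phase, an arc with credit $w$ holds at most $w$ tokens by
Claim~\ref{clm:basic}. Halving removes $\lfloor w/2\rfloor$ credit, and
$w\le2\lfloor w/2\rfloor+1$. There are $4m$ arcs, so the ends of the phases lose at most
$2H+4mR\le2H+4\rho$ tokens.
\end{proof}

Next, the credit that is destroyed must have been added by $x$.

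\begin{claim}\label{clm:sum}
$C+H\le\sigma\Gamma+8\rho$.
\end{claim}

\begin{proof}
Let $\Phi$ be the sum of the credits of all arcs. Consider a forwarding at $v$ with total
overflow $\omega$, and let $F=\sum_uf_{uv}$ be the number of tokens that $v$ has just
received. A raise turns a credit $w$ into at most $\min\{Q,\gamma w\}+1$, which is
$\gamma w+1$ minus the overflow of that raise. So the raises increase $\Phi$ by at most
$(\gamma-1)d-\omega+\deg(v)$. The charges decrease $\Phi$ by at least
$(1-1/\gamma)F-\deg(v)$.

We have $(\gamma-1)d=(1-1/\gamma)q$, because either $\gamma=1$ or $d=q/\gamma$. Hence
the change in $\Phi$ is at most
\[
(1-1/\gamma)(q-F)-\omega+2\deg(v).
\]
Pairing only removes tokens. So $q\le F$ if $v\ne x$, and then the first term is at most
$0$. If $v=x$, then $q\le F+\sigma$, and the first term is at most
$\sigma(1-1/\gamma)\le\sigma\ln\gamma$.

Summing over all forwardings and halvings, the total change in $\Phi$ is at most
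$\sigma\Gamma-C-H+8\rho$. The total change is nonnegative, since every credit starts at
$1$ and ends at $1$ or more.
\end{proof}

Finally, the short paths from $x$ to $s$ limit how much $x$ can add.

\begin{claim}\label{clm:product}
$\sigma\Gamma\le4\sigma hR+C/2$.
\end{claim}

\begin{proof}
The assumption on $x$ gives $r$ arc-disjoint simple directed paths from $x$ to $s$ in
$\hG$, each with at most $2h$ arcs. For one such path $P$, let
\[
\Psi=\sum_{e\in P}\ln w_e .
\]
Initially $\Psi=0$, and $\Psi\le2h\ln Q$ at all times.

A raise with factor $\gamma$ and overflow $\omega$ increases the logarithm of the credit
by at least $\ln\gamma-\omega/Q$. Indeed, let $w$ be the old credit. If $\omega=0$, the
new credit is at least $\gamma w$. If $\omega>0$, it equals $Q=\gamma w/(1+\omega/Q)$,
and $\ln(1+\omega/Q)\le\omega/Q$. By Claim~\ref{clm:basic}, a charge decreases the
logarithm of a credit by at most $\ln\gamma$.

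We list all events that can change $\Psi$. Here $\omega$ is the overflow on the arc of
$P$ that leaves the forwarding node.
\begin{itemize}
\item A forwarding at an inner node of $P$ raises one arc of $P$ and charges one arc of
$P$, with the same factor. The change in $\Psi$ is at least $-\omega/Q$.
\item A forwarding at $x$ raises the first arc of $P$ and charges no arc of $P$. The
change in $\Psi$ is at least $\ln\gamma-\omega/Q$.
\item The halving at the end of a phase decreases $\Psi$ by at most $2h\ln2$.
\end{itemize}
The source pairs all its tokens, so it never forwards. Adding up the changes gives
\[
\Gamma-\frac1Q\sum_{e\in P}C_e-2hR\ln2\ \le\ 2h\ln Q .
\]
Since $\ln Q\le R$, it follows that $\Gamma\le4hR+\frac1Q\sum_{e\in P}C_e$. Averaging
over the $r$ arc-disjoint paths gives $\Gamma\le4hR+C/(rQ)$. Multiplying by
$\sigma=rQ/2$ proves the claim.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:productive}]
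Claims~\ref{clm:sum} and~\ref{clm:product} give $C+H\le4\sigma hR+C/2+8\rho$, that is,
\[
C+2H\le8\sigma hR+16\rho .
\]
By Claim~\ref{clm:lost}, the number of lost tokens is at most
\[
8\sigma hR+24mWR\ \le\ \frac{\sigma WR}{8}+\frac{\sigma WR}{8}\ =\ \frac{\sigma WR}{4},
\]
where we used $W\ge64h$ and $\sigma\ge100n^2\ge200m$. A phase that is not productive
for $x$ loses more than $\sigma W/2$ tokens. There are thus at most $R/2$ such phases.
\end{proof}

\section{Conclusion}

We showed that polynomially many messages can be broadcast on any unknown connected
network in $O(\log n\cdot\OPT)$ rounds w.h.p. The improvement rests on a search for
short paths that keeps its progress while the set of targets changes, so that one run of
it serves all levels of the hierarchy.

We leave two questions. The token process is deterministic, and randomness enters the
broadcast algorithm only through the tracing of pairs and the coins. Can these be
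derandomized without losing more than a constant factor? Also, we prove no lower bound,
and our algorithm uses no coding although the optimum may. Can a distributed algorithm
that uses coding finish in $o(\log n)\cdot\OPT$ rounds on every graph?

\end{document}
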